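# DOUBLY STOCHASTIC NONCONVEX OPTIMIZATION BY DETERMINANTAL FEATURE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider smooth non-convex expected risk minimization in $p$ variables with a convex regularizer. We ask how many partial derivatives of sample losses are needed to reach $\varepsilon$-stationarity when each example is used at a single point. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\Sigma$ a bound on the covariance of the gradient noise, and $\nu=\operatorname{tr}\Sigma^{1/2}$. We propose a successive convex approximation method that draws the features read from each example from a mixture of determinantal processes. Given $\Sigma$, it reads $O(pL\Delta/\varepsilon^2+L\Delta\nu^2/\varepsilon^4)$ partial derivatives in expectation. The factor $\nu^2$ can be $p$ times smaller than the one obtained from full gradients or single coordinates. For bounded noise, $\Sigma$ can be learned at an extra cost of order $\varepsilon^{-2}$. Conversely, if the effective rank $\nu/\|\Sigma\|^{1/2}$ exceeds $L\Delta/\varepsilon^2$ by a logarithmic factor, every method needs $\Omega(L\Delta\nu^2/\varepsilon^4)$ derivatives, even if it may take them in arbitrary directions. The bounds match up to absolute constants when also $\nu^2\ge p\varepsilon^2$. In fixed dimension, for nondegenerate lasso-type problems, we attain an asymptotic constant that is exactly optimal under Gaussian noise.

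**Index Terms**— Non-convex optimization, doubly stochastic methods, determinantal sampling, oracle complexity, lasso

## 1. INTRODUCTION

Learning from many examples with many features leads to the problem
$$\min_{x\in\mathcal X}V(x):=F(x)+G(x),\qquad F(x)=\mathbb E[f(x,\theta)],\tag{1}$$
where $\mathcal X\subset\mathbb R^p$ and $G$ are convex, $F$ is smooth but non-convex, and $\theta$ is a random example. We measure stationarity by
$$R(x)=\operatorname{dist}\big(0,\nabla F(x)+\partial(G+\iota_{\mathcal X})(x)\big),$$
where $\iota_{\mathcal X}$ is the indicator of $\mathcal X$, and we seek $\hat x$ with $\mathbb E R(\hat x)^2\le\varepsilon^2$.

Mokhtari, Koppel, Scutari and Ribeiro [1] introduced Doubly Stochastic Successive Convex approximation (DSSC), which samples both examples and features and gives each block its own examples. They proved subsequential convergence and compared methods empirically by the number of features processed. We study this cost. A method attaches a fresh example to a point $x$ of its choice, and may then request entries of $\nabla f(x,\theta)$ adaptively. Each entry is one *read*. As in DSSC, no example is used at a second point.

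Three questions arise: (a) which features should be read from the same example; (b) whether they can be chosen without knowing the noise covariance; and (c) whether any other method can do better.

On Question (a), the usual answers are all features or one block. Let $\Sigma$ bound the noise covariance. Reading all features takes $O(L\Delta\,p\operatorname{tr}\Sigma/\varepsilon^4)$ reads in the leading term [2, 3]. Importance sampling of coordinates, as in [4, 5], replaces $p\operatorname{tr}\Sigma$ by $(\sum_i\Sigma_{ii}^{1/2})^2$. Neither uses correlations between features. Sparsifying in another basis [6] does use them, but it starts from the full gradient. Multilevel linear estimators [7] combine correlated subsets, with an allocation found by numerical optimization. Determinantal and volume sampling have been used to choose blocks according to curvature in deterministic problems [8, 9], and we rely on an identity from [8].

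On Question (c), the $\varepsilon^{-4}$ lower bound of [10], which builds on [11], counts full gradients and uses a noise covariance that moves with $x$. Lower bounds for coordinate access in convex problems appear in [12]. To our knowledge, none of these determines the dependence on a prescribed covariance.

In this paper we identify that dependence as the square of
$$\nu:=\operatorname{tr}\Sigma^{1/2},\qquad\text{which satisfies}\qquad \nu^2\le\Big(\sum_i\Sigma_{ii}^{1/2}\Big)^2\le p\operatorname{tr}\Sigma .$$
The first inequality can be strict by a factor $p$. We show that importance sampling in *any* orthonormal basis can be matched exactly, in expected cost and variance, by reading coordinates only (Section 2). This yields a leading term $L\Delta\nu^2/\varepsilon^4$ when $\Sigma$ is known. The same leading term holds when $\Sigma$ is unknown, the noise is bounded, and a bound on $\nu$ is given (Section 3). We then prove that this term is necessary for every $\Sigma$ of sufficiently high effective rank. For nondegenerate lasso-type problems in fixed dimension we also find the asymptotic constant, which is optimal under Gaussian noise (Section 4). Proofs are in the Appendix.

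## 2. ALGORITHM DEVELOPMENT

We work under two conditions, and take $\varepsilon^2\le L\Delta$ throughout.

**Assumption 1.** *The set $\mathcal X$ is closed and convex, $G$ is convex and continuous on $\mathcal X$, and $\nabla F$ is $L$-Lipschitz on $\mathcal X$. The initial point satisfies $V(x^1)-\inf_{\mathcal X}V\le\Delta$ and $\|\nabla F(x^1)\|^2\le2L\Delta$.*

**Assumption 2.** *For each $x\in\mathcal X$, the vector $\nabla f(x,\theta)$ has mean $\nabla F(x)$ and covariance $\Sigma(x)\preceq\Sigma$.*

The last condition in Assumption 1 is automatic when $G=0$ and $\mathcal X=\mathbb R^p$.

Our sampling scheme is indexed by a matrix $P\succ0$. Put $M=P^2$. For a nonempty set $S\subset\{1,\dots,p\}$, let $Z_S$ be the matrix $(M_{SS})^{-1}$ padded with zeros to size $p\times p$, and define
$$\mu(S)=\frac2\pi\int_0^\infty\frac{\det(M_{SS})\,u^{2(p-|S|)}}{\det(M+u^2I)}\,du.\tag{2}$$
To estimate the mean of a random vector $g(\theta)$, draw independent counts $N_S\sim\mathrm{Poisson}(\mu(S))$. For each $S$, read the entries in $S$ from $N_S$ fresh examples $\theta_{S,l}$, and set
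$$\hat g=P\sum_S\sum_{l=1}^{N_S}Z_S\,g(\theta_{S,l}).\tag{3}$$

**Lemma 1.** *If $\mathbb E\|g\|^2<\infty$, then*
$$\mathbb E\hat g=\mathbb Eg,\qquad \mathbb E\|\hat g-\mathbb Eg\|^2=\mathbb E\big[g^TP^{-1}g\big].$$
*The number of reads has mean $\operatorname{tr}P$ and variance at most $p\operatorname{tr}P$.*

For diagonal $P$, this is ordinary importance sampling with rates $P_{ii}$. For general $P$, the cost and variance are those of sampling each eigenvector of $P$ at the rate of its eigenvalue, although only coordinates are read. If $g$ has second moment $\Sigma$, the choice $P\propto\Sigma^{1/2}$ makes the product of cost and variance equal to $\nu^2$.

The subsets need not be enumerated. The integrand in (2) is the probability of $S$ under the determinantal process with kernel $M/u^2$, which can be sampled in polynomial time [13]. One generates values $u$ by a Poisson process of rate $2/\pi$, draws a subset for each, and keeps the nonempty ones. A subset is nonempty with probability at most $\min\{1,\operatorname{tr}M/u^2\}$, so thinning makes this a finite procedure. Small values of $u$ give nearly full gradients, and large values give single coordinates.

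### 2.1. Determinantal successive convex approximation

As in DSSC, we keep a recursive average $d^t$ of gradient information. At step $t$ we apply (3) with a matrix $P_t$ to $g=\nabla f(x^t,\theta)-d^{t-1}$, using the old average as a control variate as in [14]. We then set
$$d^t=d^{t-1}+\rho\,\hat g^t,\qquad \rho\in(0,1],\tag{4}$$
and solve the convex program
$$x^{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{(d^t)^T(x-x^t)+q_t(x)+G(x)+\frac\tau2\|x-x^t\|^2\Big\},\qquad\tau=\frac{8L}{\rho}.\tag{5}$$
The function $q_t$ carries the curvature of the surrogate. It may be any convex function with $\tau$-Lipschitz gradient and $\nabla q_t(x^t)=0$, including zero. If $\mathcal X$, $G$ and $q_t$ are block separable, the blocks of (5) are solved in parallel.

**Algorithm 1** Determinantal DSSC

1. **Require:** $x^1$, $d^0=0$, $\rho$, and $T=\lceil1400L\Delta/(\rho\varepsilon^2)\rceil$.
2. **for** $t=1,\dots,T$ **do**
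3. &emsp;Choose $P_t\succeq2\rho I$ from past information.
4. &emsp;Draw subsets and examples, and form $\hat g^t$ [cf. (2), (3)].
5. &emsp;Update $d^t$ [cf. (4)] and $x^{t+1}$ [cf. (5)].
6. **end for**
7. Return $\hat x$ drawn uniformly from $x^2,\dots,x^{T+1}$.

If $\Sigma$ is known, Step 3 uses
$$P_t=\rho\big(2I+400\,\nu\,\varepsilon^{-2}\,\Sigma^{1/2}\big).\tag{6}$$
Otherwise, suppose that $\|\nabla f(x,\theta)-\nabla F(x)\|\le K$ almost surely. At each step we read two more full gradients at $x^t$, and let $z_t$ be their difference divided by $\sqrt2$. Borrowing the matrix of full-matrix AdaGrad [15], we use
$$S_t=2K^2I+\sum_{j<t}z_jz_j^T,\qquad P_t=\rho\Big(2I+\frac{1200\,\hat\nu}{\varepsilon^2\sqrt T}S_t^{1/2}\Big),\qquad\hat\nu=\nu+pK\sqrt{2/T}.\tag{7}$$

## 3. CONVERGENCE ANALYSIS

In this section we bound the number of reads made by Algorithm 1. Write $e_t=d^t-\nabla F(x^t)$, $h_t=\|x^{t+1}-x^t\|$, and $s_t=\operatorname{tr}(\Sigma(x^t)P_t^{-1})$. The first two lemmas follow the momentum analysis of [3], and describe one surrogate step and one averaging step.

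**Lemma 2.** *Under Assumption 1,*
$$V(x^{t+1})\le V(x^t)-\frac\tau2h_t^2+\frac1\tau\|e_t\|^2,\qquad R(x^{t+1})^2\le2\|e_t\|^2+10\tau^2h_t^2 .$$

**Lemma 3.** *Under Assumptions 1 and 2, $\mathbb E\|e_1\|^2\le2L\Delta+\rho^2\mathbb Es_1$ and*
$$\mathbb E\|e_{t+1}\|^2\le\Big(1-\frac\rho4\Big)\mathbb E\|e_t\|^2+\frac{4L^2}\rho\mathbb Eh_t^2+\rho^2\mathbb Es_{t+1}.$$

The noise enters only through $s_t$, which is linear in the true covariance. This is what allows $P_t$ to be learned along the way.

**Theorem 1.** *Let Assumptions 1 and 2 hold. In each of the following cases, Algorithm 1 returns $\hat x$ with $\mathbb ER(\hat x)^2\le\varepsilon^2$.*

*(a) With (6) and any $\rho\in(0,1]$, the expected number of reads is*
$$O\Big(\frac{L\Delta\nu^2}{\varepsilon^4}+\frac{pL\Delta}{\varepsilon^2}\Big).$$

*(b) If the noise is bounded by $K$, then with (7) and $\rho=\min\{1,\sqrt{L\Delta/p}\,/K\}$ it is*
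$$O\Big(\frac{L\Delta\nu^2}{\varepsilon^4}+\frac{pL\Delta+p^{3/2}K\sqrt{L\Delta}}{\varepsilon^2}\Big).$$
*Here the method needs the scalars $L,\Delta,K$ and an upper bound $\nu$ on $\operatorname{tr}\Sigma^{1/2}$, but not $\Sigma$.*

*The implied constants are absolute.*

The dimension does not appear explicitly in the $\varepsilon^{-4}$ term. Consider the non-convex lasso loss $(h^Tx-z)^2-c\|x\|^2$ of [1], with $|h^Tx-z|\le r$ on $\mathcal X$. We may take $\Sigma=4r^2\,\mathbb E[hh^T]$. If $r=O(1)$ and the $j$-th eigenvalue of $\mathbb E[hh^T]$ is $O(j^{-a})$ with $a>2$, then $\nu$ is bounded independently of $p$.

## 4. OPTIMALITY ANALYSIS

Our lower bounds allow a stronger kind of read: any directional derivative $u^T\nabla f(x,\theta)$, with $u$ chosen adaptively. Methods may be randomized, may know $\Sigma$, and have unlimited computation.

### 4.1. Noise of high effective rank

Write $\kappa=L\Delta/\varepsilon^2$, and let $\lambda_1$ be the largest eigenvalue of $\Sigma$.

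**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\Sigma\ne0$, $\kappa\ge C$, and*
$$\nu/\sqrt{\lambda_1}\ \ge\ C\kappa\log\big(p\kappa(2+\nu/\varepsilon)\big).\tag{8}$$
*Consider the problems satisfying Assumption 1 with $G=0$, $\mathcal X=\mathbb R^p$, and $f(x,\theta)=F(x)+\theta^Tx$, where $\theta\sim\mathcal N(0,\Sigma)$. Any method that uses each example at one point and achieves $\mathbb ER(\hat x)^2\le\varepsilon^2$ on all of these problems makes at least $cL\Delta\nu^2/\varepsilon^4$ expected reads on one of them.*

Condition (8) plays the role of the high-dimension requirement in [10, 11]. Combining Theorems 1 and 2 gives the main conclusion of the paper.

**Corollary 1.** *Let $\Sigma$ be known, and suppose that $\kappa\ge C$, that (8) holds, and that $\nu^2\ge p\varepsilon^2$. Among methods using each example at one point, the minimax expected number of reads under Assumptions 1 and 2 is*
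$$\Theta\Big(\frac{L\Delta\,(\operatorname{tr}\Sigma^{1/2})^2}{\varepsilon^4}\Big),$$
*both for partial derivatives and for arbitrary directional derivatives.*

The advantage over the two usual designs is not an artifact of their analysis.

**Corollary 2.** *Let $\Sigma=\lambda\Pi$, where $\Pi$ is a rank-$k$ orthogonal projection with constant diagonal. Suppose that $\kappa\ge C$ and $k\ge C\kappa\log(p\kappa(2+p\sqrt\lambda/\varepsilon))$. In the setting of Theorem 2, a method that reads one coordinate of each example, or all $p$ coordinates, needs $c\kappa\,pk\lambda/\varepsilon^2$ expected reads. Algorithm 1 with (6) needs $O(\kappa(p+k^2\lambda/\varepsilon^2))$.*

The gain is of order $\min\{p/k,\operatorname{tr}\Sigma/\varepsilon^2\}$. The first class includes DSSC with scalar blocks and linearized surrogates, and the second includes stochastic gradient methods.

The difficulty in Theorem 2 is that a small part of the budget gives a weak correlation with any hidden direction. In the usual chain construction, a method can amplify this correlation by querying far from the origin. We prevent this by making every link pass through the same bounded *workspace*, while a separate *memory* records progress.

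### 4.2. The asymptotic constant in fixed dimension

Condition (8) fails when the problem is fixed and $\varepsilon\to0$. The quantity $\nu$ still governs this regime, once it is restricted to the free coordinates.

**Assumption 3.** *The set $\mathcal X$ is a compact box with nonempty interior, and $G(x)=\sum_ig_i(x_i)$ with each $g_i$ convex and piecewise affine. The Hessian of $F$ is Lipschitz. The sample gradients are unbiased, have uniformly bounded fourth moments, and have continuous covariance $\Sigma(x)$.*

Let $A(x)$ be the set of coordinates $i$ for which $x_i$ is neither an endpoint of its interval nor a kink of $g_i$. Define $\nu(x)=\operatorname{tr}[\Sigma(x)_{AA}]^{1/2}$ with $A=A(x)$. A stationary point is *nondegenerate* if $\nabla^2_{AA}F$ is nonsingular there and, for each $i\notin A$, zero is interior to the $i$-th interval of the subdifferential of $V+\iota_{\mathcal X}$.

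**Theorem 3.** *(a) Let Assumption 3 hold, and let all stationary points be nondegenerate. There is a method that makes at most $n$ reads, knows no problem constants, and satisfies, for every $\Lambda>0$,*
$$\limsup_{n\to\infty}\ \mathbb E\big[\min\{nR(\hat x)^2,\Lambda\}-\nu(\hat x)^2\big]\le0 .$$

*(b) Let $\mathcal X,G$ be as in Assumption 3, and let $f(x,\theta)=F_0(x)+\theta^Tx$, where $F_0$ has a Lipschitz Hessian. Let $\theta\sim\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, and draw the unknown $m$ from $\mathcal N(0,s\Sigma)$ with $s>0$. Every method making at most $n$ reads satisfies*
$$\mathbb E\big[\min\{(n+p/s)R(\hat x)^2,\Lambda\}-\nu(\hat x)^2\big]\ge-\frac{3\nu^4}{4\Lambda}.$$
*Moreover, the hypotheses of (a) hold for almost every $m$.*

Letting $n\to\infty$ and then $\Lambda\to\infty$, the two bounds coincide in the model of (b). For the lasso, the constant involves only the noise on the support of the solution. Efficiency theory for full gradients [16, 17] counts examples, and Theorem 3 is a counterpart that counts partial derivatives.

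## 5. CONCLUSIONS

We showed that a mixture of determinantal subsets reduces the leading cost of non-convex doubly stochastic optimization to $L\Delta(\operatorname{tr}\Sigma^{1/2})^2/\varepsilon^4$ reads. This order is optimal under the conditions of Corollary 1. Three limits should be kept in mind. We count reads, as [1] counts features, and (3) adds matrix computations that this count ignores. We do not treat methods that evaluate one example at several points, which can be faster for smooth samples [18]. Finally, the minimax complexity outside the regime of Corollary 1 is not determined here.

## APPENDIX

### A. Proof of Lemma 1

For every square matrix $N$,
$$\det(N+u^2I)=\sum_Su^{2(p-|S|)}\det N_{SS},$$
where the sum includes the empty set. Differentiating in $N$ at $N=M$ gives the identity of [8],
$$\sum_{S\ne\emptyset}\frac{\det(M_{SS})\,u^{2(p-|S|)}}{\det(M+u^2I)}\,Z_S=(M+u^2I)^{-1}.$$
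Since $\frac2\pi\int_0^\infty(M+u^2I)^{-1}du=P^{-1}$, we obtain
$$\sum_S\mu(S)Z_S=P^{-1}.\tag{9}$$
Hence $\mathbb E\hat g=\mathbb Eg$.

Next, $Z_SMZ_S=Z_S$, so $\|PZ_Sg\|^2=g^TZ_Sg$. The compound Poisson sum (3) therefore has total variance $\sum_S\mu(S)\mathbb E[g^TZ_Sg]=\mathbb E[g^TP^{-1}g]$.

Finally, $|S|=\operatorname{tr}(MZ_S)$, so (9) gives $\sum_S\mu(S)|S|=\operatorname{tr}P$. The number of reads has variance $\sum_S\mu(S)|S|^2\le p\operatorname{tr}P$. ∎

### B. Proofs for Section 3

**Lemma 2.** Strong convexity of (5) and $q_t(x^{t+1})\ge q_t(x^t)$ give
$$(d^t)^T(x^{t+1}-x^t)+G(x^{t+1})-G(x^t)\le-\tau h_t^2.$$
By smoothness, $V(x^{t+1})-V(x^t)\le-\tau h_t^2+\|e_t\|h_t+Lh_t^2/2$. The first claim follows from $L\le\tau/8$ and $\|e_t\|h_t\le\tau h_t^2/4+\|e_t\|^2/\tau$. The optimality condition of (5) gives $R(x^{t+1})\le\|e_t\|+(L+2\tau)h_t$, which implies the second. ∎

**Lemma 3.** Let $v_t=d^{t-1}-\nabla F(x^t)$. Conditionally on the past, $e_t=(1-\rho)v_t+\rho(\hat g^t-\mathbb E\hat g^t)$. By Lemma 1 and $P_t\succeq2\rho I$, its conditional second moment is
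$$(1-\rho)^2\|v_t\|^2+\rho^2\big(s_t+v_t^TP_t^{-1}v_t\big)\le(1-\rho/2)\|v_t\|^2+\rho^2s_t .$$
Now use $\|v_1\|^2\le2L\Delta$ and $\|v_{t+1}\|^2\le(1+\rho/4)\|e_t\|^2+(1+4/\rho)L^2h_t^2$. ∎

**Theorem 1.** Let $\mathcal E,\mathcal H,\mathcal S$ be the sums over $t\le T$ of $\mathbb E\|e_t\|^2$, $\mathbb Eh_t^2$, and $\mathbb Es_t$. They are finite by induction. Summing Lemmas 2 and 3 gives
$$\tau^2\mathcal H\le2\tau\Delta+2\mathcal E,\qquad\mathcal E\le\tau\Delta+\tau^2\mathcal H/4+4\rho\mathcal S.$$
Thus $\mathcal E\le3\tau\Delta+8\rho\mathcal S$ and $\tau^2\mathcal H\le8\tau\Delta+16\rho\mathcal S$. By Lemma 2,
$$\mathbb ER(\hat x)^2\le\frac{688L\Delta}{\rho T}+\frac{176\rho\mathcal S}T.$$
It therefore suffices to show that $\rho\mathcal S/T\le\varepsilon^2/400$. Note that $\rho T=O(L\Delta/\varepsilon^2)$.

(a) With (6), $\rho s_t\le\varepsilon^2/400$. The expected number of reads is $\rho T(2p+400\nu^2/\varepsilon^2)$.

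(b) Since $\|z_t\|^2\le2K^2$, we have $S_{t+1}\preceq2S_t$. Operator monotonicity of the square root and concavity of its trace give, as in [15],
$$z_t^TS_t^{-1/2}z_t\le\sqrt2\,z_t^TS_{t+1}^{-1/2}z_t\le3\big(\operatorname{tr}S_{t+1}^{1/2}-\operatorname{tr}S_t^{1/2}\big).$$
The conditional mean of $z_tz_t^T$ is $\Sigma(x^t)$. By Jensen's inequality,
$$\mathbb E\operatorname{tr}S_{T+1}^{1/2}\le\operatorname{tr}(2K^2I+T\Sigma)^{1/2}\le\sqrt T\hat\nu.$$
Telescoping gives $\rho\mathcal S\le3\sqrt T\hat\nu\cdot\varepsilon^2\sqrt T/(1200\hat\nu)=T\varepsilon^2/400$. The expected number of reads is at most
$$\rho T\Big(2p+\frac{1200\hat\nu^2}{\varepsilon^2}\Big)+2pT=O\Big(\frac{L\Delta\nu^2}{\varepsilon^4}+\frac{\rho p^2K^2}{\varepsilon^2}+\frac{pL\Delta}{\rho\varepsilon^2}\Big).$$
Substituting $\rho$ completes the proof. ∎

### C. Proof of Theorem 2

We use a standard fact twice in the Appendix. Suppose that linear functionals of jointly Gaussian variables are chosen adaptively. The posterior is then the same as if those functionals had been fixed in advance, because the choices contribute no factor to the likelihood.

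**Step 1: Coordinates.** Take $x^1=0$, and measure gradients in units of $40\varepsilon$, rescaling $\Sigma$ and $\nu$ accordingly. Set
$$J=\lfloor c_0\kappa\rfloor,\qquad n_0=c_1\nu^2,\qquad n=Jn_0/4,\qquad b=\lceil C_0\log(pJ(n+2))\rceil,$$
where $c_0,c_1$ are small absolute constants and $C_0$ is a large one. For large $C$, condition (8) gives $\nu\ge10bJ\sqrt{\lambda_1}$.

Directional reads are rotation invariant, so we may take $\Sigma$ diagonal with decreasing entries. The first $bJ$ coordinates form the memory, divided into blocks $u_1,\dots,u_J\in\mathbb R^b$.

Round each remaining positive standard deviation down to a power of two, and group equal values into bands. Discard the bands with fewer than $b$ coordinates, and all noiseless coordinates. The remaining bands $w_r\in\mathbb R^{p_r}$, with rounded deviations $\sigma_r$, form the workspace $w$. The discarded bands have total rounded deviation at most $2b\sqrt{\lambda_1}$. Hence
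$$\nu_0:=\sum_rp_r\sigma_r\ge\tfrac12\big(\nu-bJ\sqrt{\lambda_1}\big)-2b\sqrt{\lambda_1}\ge\nu/4 .$$

Our function depends only on $z=(u_1,\dots,u_J,w)$. A method can add independent noise itself. We may therefore reduce the noise on $z$ to a diagonal covariance $\Sigma_0$, equal to $\Sigma$ on the memory and to $\Sigma_w=\bigoplus_r\sigma_r^2I$ on the workspace.

Put $c_r^2=p_r\sigma_r/\nu_0$, so that $\sum_rc_r^2=1$, and put $Q_0=\Sigma_w^{1/2}/\nu_0$. For $j\le J$, draw independent *keys*: $v_j$ uniform on the unit sphere of $\mathbb R^b$, and $a_j\sim\mathcal N(0,Q_0)$. Call the keys *regular* if every band $a_{j,r}$ satisfies $0.9\le\|a_{j,r}\|/c_r\le1.1$. Since $p_r\ge b$, chi-square concentration and a union bound show that the keys are regular with probability at least $49/50$.

**Step 2: The function.** Fix a smooth radial map $\phi$ that is the identity on the ball of radius 3, with $\|\phi\|\le4$, $\|D\phi\|\le1$, and second derivatives bounded independently of the dimension. Let $\psi(u)=(\|u\|-2)_+^2$. On the workspace, define
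$$\bar\phi(w)=\big(c_r\phi(w_r/c_r)\big)_r,\qquad\bar\psi(w)=\sum_rc_r^2\,\psi(w_r/c_r).$$
Let $\beta=\sin^2\alpha$, where $\alpha$ is smooth and nondecreasing, with $\alpha=0$ on $(-\infty,1/2]$ and $\alpha=\pi/2$ on $[1,\infty)$. Define
$$y_j=v_j^T\phi(u_j),\qquad s_j=a_j^T\bar\phi(w),\qquad\Pi_j=\prod_{i<j}\beta(y_i),\qquad\omega_j=(1-\beta(y_j))\Pi_j.$$
Stick-breaking weights of this kind also appear in [19]. With $H(s,y)=s+\beta(s)(y+4)$ and $\gamma(y)=(y-1/4)_+^3$, set
$$\Psi=\sum_j\omega_jH(s_j,y_j),\qquad\Phi=-\Psi-K_1\sum_j\gamma(y_j)+K_2\Big(\sum_j\psi(u_j)+\bar\psi(w)\Big).$$

**Lemma 4.** *For suitable absolute constants $K_1,K_2,\ell$ and all regular keys:*

*(i) $\nabla\Phi$ is $\ell$-Lipschitz, and $\Phi(0)-\inf\Phi\le\ell J$;*

*(ii) $\|\nabla\Phi\|\ge1/10$ wherever $y_J\le1/2$.*

*Proof.* (i) We have $|y_j|\le4$ and $|s_j|\le4.4$. These functions have uniformly bounded gradients and Hessians. For $s_j$, this holds because the Hessian is block diagonal with blocks of norm $O(\|a_{j,r}\|/c_r)$.

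Consider the unit vector $\xi=\bigotimes_{i\le J}(\cos\alpha(y_i),\sin\alpha(y_i))$. Its squared entries form the law of independent trials with success probabilities $\beta(y_i)$, and $\omega_j$ is the probability that the first failure occurs at $j$. Thus $\Psi=\xi^TD\xi$, where $D$ is diagonal and each entry is zero or some $H(s_j,y_j)$.

Differentiate along a unit-speed line that moves $u_i$ at speed $\delta_i$, so that $\sum_i\delta_i^2\le1$. The derivative of each factor of $\xi$ is orthogonal to that factor and has norm $O(\delta_i)$. The terms of $\xi'$ are therefore orthogonal, and $\|\xi'\|=O(1)$. In $\xi''$, the terms that differentiate one factor twice have total norm $O(\sum_i\delta_i^2)$. The cross terms for distinct pairs $i<k$ are orthogonal and have norms $O(\delta_i\delta_k)$. So $\|\xi''\|=O(1)$.

Since $D,D',D''$ are bounded, $\Psi$ has a bounded Hessian. The same argument gives $\|\nabla\Pi_j\|=O(1)$, and $|\partial\Psi/\partial y_j|\le C_1$ for an absolute $C_1$. The other terms of $\Phi$ are block separable with Lipschitz gradients. The gap bound follows from $\Phi(0)=0$, $|\Psi|\le13$, $\gamma(y_j)\le53$, and $\psi\ge0$.

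(ii) Suppose that $0.9\le\|a\|\le1.1$, $a^T\phi(u)\le3/2$, and $1\le\zeta\le(2K_2-1)/1.1$. We claim that
$$\big\|-\zeta D\phi(u)^Ta+K_2\nabla\psi(u)\big\|\ge2/5.\tag{10}$$
For $\|u\|\le2$, the vector is $-\zeta a$. For $\|u\|\ge3$, the penalty term dominates by at least one. In between, $\phi(u)=u$, and the angle between $a$ and $u$ has cosine at most $5/6$. The distance from $\zeta a$ to the ray through $u$ is then at least $0.9\sqrt{11}/6>2/5$. This proves (10).

Take $K_1=16(C_1+1)/3$. The multipliers $\zeta$ below are bounded by an absolute constant, and we choose $K_2$ so that (10) covers them.

If some $y_j\in(1/2,1)$, then $\zeta=K_1\gamma'(y_j)+\partial\Psi/\partial y_j\ge1$, and (10) applies to the block $u_j$. Otherwise, let $j$ be the first index with $y_j\le1/2$. Then $\omega_j=1$, the other weights vanish, and all weights have zero gradient. There are two cases.

- If $s_j>1$, then (10) applies to $u_j$ with $\zeta=1+K_1\gamma'(y_j)$.
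- If $s_j\le1$, put $\zeta=\partial_sH(s_j,y_j)\ge1$. The number $s_j$ is the average, with weights $c_r^2$, of the numbers $(a_{j,r}/c_r)^T\phi(w_r/c_r)\ge-4.4$. The bands where this number is at most $3/2$ must therefore have total weight at least $1/12$. By (10), each of them contributes a gradient block of norm at least $2c_r/5$. Hence $\|\nabla_w\Phi\|\ge2/(5\sqrt{12})>1/10$. ∎

**Step 3: An idealized experiment.** Let $\Phi_j$ be obtained from $\Phi$ by keeping only the terms with $i<j$ in $\Psi$ and in $\sum_i\gamma(y_i)$, and then adding $-s_j\Pi_j$. It involves only $v_1,\dots,v_{j-1}$ and $a_1,\dots,a_j$. By construction,
$$\nabla\Phi=\nabla\Phi_j\quad\text{wherever }s_j\le1/2\text{ and }y_i\le1/4\text{ for all }i\ge j.\tag{11}$$

Fix a method that makes at most $n$ reads. We may assume that it names a point only when first reading an example there, or when giving its output. It thus names at most $n+1$ points.

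In the idealized experiment, a counter $j$ starts at 1. Whenever a point is named, the counter is increased for as long as $s_j>1/2$ at that point. The experiment stops if the counter exceeds $J$. Otherwise the example receives the vector $\nabla\Phi_j$ plus its noise, and all of its reads are answered from that vector.

The key $v_i$ has no influence on this experiment while the counter is at most $i$. For any $\varphi$ independent of $v_i$ with $\|\varphi\|\le4$, the spherical cap bound gives $\mathbb P(v_i^T\varphi>1/4)\le e^{-b/512}$. Consequently, except with probability $J(n+1)e^{-b/512}\le1/50$, every named point has $y_i\le1/4$ for all $i$ at least as large as the updated counter. By (11), the real and idealized experiments then agree as long as the counter is at most $J$.

**Step 4: Most stages are long.** Call stage $j$ *short* if the counter leaves $j$ after fewer than $n_0$ reads made at that value. Condition on the method's random seed, all $v_i$, the keys $a_i$ with $i<j$, and the history and noise vectors up to the moment the counter reaches $j$. The key $a_j$ is still $\mathcal N(0,Q_0)$.

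Continue the run with the counter frozen at $j$. This agrees with the idealized experiment until stage $j$ ends. Reads of older examples carry no information about $a_j$. Each new example holds a known vector plus $Ba_j$ plus $\mathcal N(0,\Sigma_0)$ noise, where $B$ is known.

The workspace rows of $B$ are $-\Pi_jD\bar\phi(w)^T$. They have norm at most one and commute with $\Sigma_w$. The memory rows are $-\nabla_u\Pi_j\,\bar\phi(w)^T$. They have bounded norm, and every memory variance is at least every workspace variance. Hence
$$\|\Sigma_0^{-1/2}B\Sigma_w^{1/2}\|\le C_2$$
for an absolute constant $C_2$.

Making $k$ reads of one example adds $B^T\Sigma_0^{-1/2}E\,\Sigma_0^{-1/2}B$ to the posterior precision, where $E$ is an orthogonal projection of rank at most $k$. After $l$ reads, the posterior is thus $\mathcal N(\bar a_l,Q_l)$, with
$$Q_l^{-1}=Q_0^{-1}+W_l,\qquad\operatorname{tr}(\Sigma_wW_l)\le C_2^2\,l.$$
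Since $Q_l\succeq Q_0-Q_0W_lQ_0$ and $Q_0^2=\Sigma_w/\nu_0^2$,
$$\mathbb E\|\bar a_l\|^2=\operatorname{tr}Q_0-\mathbb E\operatorname{tr}Q_l\le C_2^2\,l/\nu_0^2 .$$
The posterior means form a martingale. For small $c_1$, Doob's inequality gives $\max_{l<n_0}\|\bar a_l\|\le1/16$ with probability at least $19/20$. On that event, $\bar a_l^T\bar\phi(w)\le1/4$ for every $w$.

At a point named after $l$ reads, $(a_j-\bar a_l)^T\bar\phi(w)$ is conditionally a centered Gaussian. Its variance is at most
$$\bar\phi(w)^TQ_0\bar\phi(w)\le\sum_r16c_r^4/p_r\le16/b.$$
It therefore exceeds $1/4$ with probability at most $e^{-b/512}$. Ending the stage requires $s_j>1/2$, so stage $j$ is short with probability at most $1/20+(n+2)e^{-b/512}\le1/16$.

**Step 5: Conclusion.** With only $n=Jn_0/4$ reads, the counter can exceed $J$ only if more than $J/2$ stages are short. By Markov's inequality, this has probability at most $1/8$. So with probability greater than $4/5$, the keys are regular and the real output has $y_J\le1/4$. By Lemma 4 and averaging, there is a fixed regular choice of keys for which $\|\nabla\Phi(\hat z)\|\ge1/10$ with probability greater than $4/5$.

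Return to the original units by setting
$$F(x)=\frac{\ell(40\varepsilon)^2}{L}\,\Phi\Big(\frac{Lx}{40\varepsilon\ell}\Big).$$
For small $c_0$, this function satisfies Assumption 1, and $R(\hat x)\ge4\varepsilon$ with probability greater than $4/5$.

Now suppose that some method achieved $\mathbb ER^2\le\varepsilon^2$ with at most $n/4$ expected reads on every instance. Cut it off before it exceeds $n$ reads. By Markov's inequality, the resulting method has $R\ge4\varepsilon$ with probability at most $1/4+1/16$, a contradiction. In the original units, $n/4\ge cL\Delta\nu^2/\varepsilon^4$. ∎

**Proof of Corollary 2.** A method that reads one coordinate per example cannot distinguish noise $\mathcal N(0,\lambda\Pi)$ from noise $\mathcal N(0,(\lambda k/p)I)$. Apply Theorem 2 to the latter covariance, for which $\nu^2=pk\lambda$.

For full gradients, apply Theorem 2 to $\lambda\Pi$. The sample gradients of the functions constructed above lie in the range of $\Pi$. So $k$ directional reads reproduce a full gradient, and the bound $c\kappa k^2\lambda/\varepsilon^2$ is multiplied by $p/k$. The upper bound is Theorem 1(a). ∎

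### D. Proof of Theorem 3

**Part (a).** Let $x^*$ be stationary, put $A=A(x^*)$, and let $x\in\mathcal X$ be close to $x^*$. If $x_i\ne x_i^*$ for some $i\notin A$, nondegeneracy keeps $R(x)$ bounded away from zero. Otherwise
$$A(x)=A,\qquad R(x)=\|\nabla_AV(x)\|,\qquad\|x-x^*\|=O(R(x)).\tag{12}$$
Stationary points are thus isolated. Since $R$ is lower semicontinuous and $\mathcal X$ is compact, there are finitely many of them, and (12) holds for one of them whenever $R(x)$ is small.

The method finishes with one-step corrections in the manner of Le Cam [20]. Let $r=\lceil n^{4/5}\rceil$. Constants below may depend on the problem.

1. Run Algorithm 1 with (6), $\rho=1$ and $\varepsilon=r^{-1/4}$, using $\log n$ for $L$ and $\Delta$, and $(\log n)I$ for $\Sigma$. These bounds are valid for large $n$. The output $\bar x$ has $R(\bar x)=O_P(r^{-1/4})$. With probability tending to one, (12) holds for a random stationary point $x^*$. From now on only the coordinates in $A=A(\bar x)$ move. If $A$ is empty, return $\bar x$.

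2. Estimate $\nabla^2_{AA}F$ by forward differences at $\bar x$, with spacing $r^{-1/4}$ and $r$ gradients per point. The estimate satisfies $\hat H=\nabla^2_{AA}F(x^*)+O_P(r^{-1/4})$. One Newton step with $\hat H$ and an average of $r$ gradients gives $\tilde x=x^*+O_P(r^{-1/2})$.

3. Let $g=\nabla_Af(\tilde x,\theta)+\nabla_AG(\tilde x)$. Let $\hat C$ be the average of $gg^T$ over $r$ fresh examples, plus $r^{-1/4}I$. Then $\mathbb E[gg^T]\preceq\hat C$ with probability tending to one, and $\hat C-\Sigma(x^*)_{AA}\to0$ in probability.

4. Apply (3) to $g$ with $P=n'\hat C^{1/2}/\operatorname{tr}\hat C^{1/2}$, where $n'=n-n^{9/10}$. Return $\hat x_A=\tilde x_A-\hat H^{-1}\hat g$.

If a step is undefined, leaves $\mathcal X$, or would exceed the budget, return $x^1$ instead. This has vanishing probability, because Steps 1–3 use $O_P(r\log^3n)$ reads and Step 4 uses $n'+O_P(\sqrt n)$.

Let $e=\hat g-\nabla_AV(\tilde x)$. When $\mathbb E[gg^T]\preceq\hat C$, Lemma 1 bounds its second moment, conditionally on Steps 1–3, by
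$$(\operatorname{tr}\hat C^{1/2})^2/n'=\big(\nu(x^*)^2+o_P(1)\big)/n.$$
Taylor expansion gives $\nabla_AV(\hat x)=-e+O_P(r^{-3/4})=-e+o_P(n^{-1/2})$. Also $\nu(\hat x)-\nu(x^*)\to0$ in probability. The claim follows from (12), the conditional Jensen inequality for $\min\{\cdot,\Lambda\}$, and bounded convergence.

**Part (b).** Making $k$ reads of one example adds $\Sigma^{-1/2}E\,\Sigma^{-1/2}$ to the posterior precision of $m$, where $E$ is an orthogonal projection of rank at most $k$. The final posterior covariance $Q$ therefore satisfies $\operatorname{tr}(\Sigma Q^{-1})\le n+p/s$.

Condition on the transcript and the method's seed, and put $A=A(\hat x)$. We may assume that $A$ is nonempty. The zero-padded matrix $(Q_{AA})^{-1}$ is at most $Q^{-1}$. By the Cauchy–Schwarz inequality,
$$\nu(\hat x)^2\le\operatorname{tr}\big(\Sigma_{AA}(Q_{AA})^{-1}\big)\operatorname{tr}Q_{AA}\le(n+p/s)\operatorname{tr}Q_{AA}.$$

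We have $R(\hat x)\ge\|m_A+\nabla_A(F_0+G)(\hat x)\|$. By Anderson's inequality [20], shifting a centered Gaussian vector makes its norm stochastically larger. Hence $(n+p/s)R(\hat x)^2$ stochastically dominates $\|Y\|^2$ for a centered Gaussian $Y$ with $\mathbb E\|Y\|^2=\nu(\hat x)^2$. The bound now follows from
$$\min\{y,\Lambda\}\ge y-\frac{y^2}{4\Lambda},\qquad\mathbb E\|Y\|^4\le3\nu(\hat x)^4\le3\nu^4 .$$

For the last assertion, partition $\mathcal X$ into finitely many cells by placing each coordinate at a breakpoint or in an open affine piece. On a cell with free set $A$, stationarity requires $m_A=-\nabla_A(F_0+G)(x)$. By Sard's theorem, almost every $m_A$ is a regular value of this map. Such a value has countably many preimages, each with nonsingular Hessian. Given $m_A$, degeneracy forces some $m_i$ with $i\notin A$ into a countable set. Fubini's theorem completes the proof. ∎
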